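# A Short Proof That Multigrid Monte Carlo Eliminates the Volume Factor in the One-Dimensional Gaussian Model

Claude

*Autonomous unpublished manuscript*

Brandt, Galun, and Ron argued by a heuristic Fourier analysis that their multigrid cycle computes thermodynamic limits of the one-dimensional Gaussian model to accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ operations. An elementary proof is given for their setting: nearest-neighbor couplings, Dirichlet boundary conditions, linear interpolation, and heat-bath sweeps. The sweeps may follow any prescribed order, and the run starts from an exact equilibrium sample whose cost is counted. The cycle index may be anywhere in their ranges: $2<\gamma<16$ for the susceptibility, $2<\gamma<8$ for the $\sigma$-susceptibility, and $1/2<\gamma<2$ for the energy. The proof rests on the fact that the values discarded by the heat bath, like those it draws, are independent normal variables.

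**KEY WORDS:** Multigrid; Monte Carlo; Gaussian model; thermodynamic limit; volume factor.

## 1. INTRODUCTION

The cost of a Monte Carlo average is ordinarily a product of three factors: the number of lattice sites, the number of sweeps between independent configurations, and the $O(\varepsilon^{-2})$ configurations needed for accuracy $\varepsilon$. For Gaussian models, multigrid methods remove the second factor, the critical slowing down (see ref. 2, and ref. 3 for a recent convergence theory).

The main result of Brandt, Galun, and Ron (ref. 1, Section 2) is that the first factor, the volume, can be removed as well. Their derivation, for the one-dimensional Gaussian model, expands the observable in pairs of Fourier modes. It supposes that each grid samples the modes of its own scale, and it treats the deviations of different pairs as independent. Brandt and Galun extended the approach to massive and variable-coupling models (refs. 4 and 5).

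Rigorous bounds of this type are known for other algorithms, notably multilevel Monte Carlo (refs. 6 and 7). The closest is that of Kahalé (ref. 8), who redraws the important members of a list of independent variables more often than the others. A multigrid sweep is not such an exact redrawing, since its result still depends on the old configuration. We know of no earlier rigorous proof for the cycle of ref. 1.

The purpose of this article is to show that this dependence can be handled in a few lines. A heat-bath step exchanges one coordinate of the configuration for a fresh normal variable. In equilibrium the discarded coordinates are again independent normals. Each hat-basis coefficient seen by a coarsest-level measurement is a combination of at most five drawn or discarded values. The variance bound then follows from Wick's formula and a geometric series. No Fourier analysis, multigrid convergence theorem, or estimate of a correlation time is needed.

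One claim of ref. 1 has to be corrected. It is stated there that discretizations of higher order, which are not specified, would allow cycle indices up to 64. With linear interpolation this fails for every index above 16 (Section 2.4, conclusion C). The experimental findings of ref. 1, including those on Ising and two-dimensional models, are not considered here. Its separate Detailed Balance Theorem is proved in Section 3.

## 2. ONE-DIMENSIONAL GAUSSIAN MODEL: OPTIMALITY OF THE MULTIGRID CYCLE

We work in the Lévy–Ciesielski basis of hat functions (ref. 9), which has been used for path sampling by Predescu (ref. 10). As we recall it, ref. 5 also replaces Fourier modes by a multiscale basis of this kind. The joint use of drawn and discarded values resembles the forward–backward martingale decomposition of Lyons and Zheng (ref. 11). Without the noise, identity (9) below is the familiar expression of Gauss–Seidel residuals by the corrections made in a sweep.

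The model and the cycle are described in Sections 2.1 and 2.2, where the theorem is stated. Section 2.3 contains three lemmas, and Section 2.4 completes the proof for the susceptibility. The other two observables are treated in Sections 2.5 and 2.6.

### 2.1. The Model and Its Limit

The Hamiltonian is $\mathcal H(u)=\int_0^L u_x^2\,dx$, with $u(0)=u(L)=0$, and the Boltzmann weight is $e^{-\mathcal H/T}$. Rescaling $x$ and $u$ changes neither the algorithm nor relative errors, so we take $L=1$ and $T=2$. Write $(u,v)=\int_0^1u_xv_x\,dx$.

Level $k$ is the grid with meshsize $h_k=2^{-k}$, for $k=1,\dots,l$. Thus level 1 is the coarsest, reversing the numbering of ref. 1. Put $h=h_l=1/N$. Let $V_k$ be the space of continuous functions that are piecewise linear on level $k$ and vanish at 0 and 1.

Identify a lattice configuration with its interpolant $u\in V_l$. The nearest-neighbor Hamiltonian is then $(u,u)$, so *equilibrium* means the standard Gaussian distribution on $V_l$. Set

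$$M(u)=h\sum_{i=1}^N u(ih)=\int_0^1u\,dx,\qquad S(u)=h\sum_{i=1}^N u(ih)^2-M(u)^2 .$$

The susceptibility is $\langle M^2\rangle$ and the $\sigma$-susceptibility is $\langle S\rangle$. The energy per degree of freedom is $\langle\mathcal H\rangle/(N-1)=1$.

The normalized hats of level $k$ are

$$e_{k,i}(x)=(h_k/2)^{1/2}\max(0,\,1-|x/h_k-i|),\qquad 0<i<2^k .$$

Direct integration gives

$$(u,e_{k,i})=(2h_k)^{-1/2}\,[\,2u(ih_k)-u(ih_k-h_k)-u(ih_k+h_k)\,].\tag{1}$$

Hence each hat has norm 1. Two different hats of one level have inner product $-1/2$ if they are neighbors, and 0 otherwise. For odd $i$, the hat $e_{k,i}$ is orthogonal to $V_{k-1}$. The $N-1$ odd hats of all levels therefore form an orthonormal basis of $V_l$:

$$u=\sum_{k=1}^l w_k,\qquad w_k=\sum_{i\text{ odd}}Z_{k,i}\,e_{k,i},\qquad Z_{k,i}=(u,e_{k,i}).$$

Denote by $Z_k(u)$ the vector of the $2^{k-1}$ coefficients of $w_k$. In equilibrium all coefficients are independent standard normals. Since $M(e_{k,i})^2=h_k^3/2$,

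$$v_k:=\langle M(w_k)^2\rangle=\frac{h_k^2}{4},\qquad \langle M^2\rangle=\sum_{k=1}^l v_k=\frac{1-h^2}{12}.\tag{2}$$

At a gridpoint $x$ we have $u(x)=(u,G)$, where $G\in V_l$ is the tent on $[0,1]$ with peak $x(1-x)$ at $x$. So $\langle u(x)^2\rangle=(G,G)=x(1-x)$, and summation gives

$$\langle S\rangle=\frac{1-h^2}{6}-\frac{1-h^2}{12}=\frac{1-h^2}{12}.$$

Both susceptibilities thus have the thermodynamic limit $1/12$ as $h\to0$, with relative discretization error exactly $h^2$.

### 2.2. The Multigrid Cycle

In ref. 1 the coarse variables are displacements, added to the configuration by linear interpolation and governed by the exact fine-grid energy. Changing one variable of level $k$ therefore moves the implied fine configuration $u$ along a hat $e=e_{k,i}$. The weight of $u+\delta e$ is proportional to $\exp\{-\frac12[\delta+(u,e)]^2\}$, so a heat-bath step is

$$u\leftarrow u+\delta e,\qquad \delta=\xi-\eta,\qquad \eta=(u,e),\tag{3}$$

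where $\xi$ is a fresh standard normal. The step *discards* the coordinate $\eta$ and puts the *drawn* value $\xi$ in its place.

A sweep makes one step along each hat of a level. Its order is fixed in advance, but is otherwise arbitrary and may differ between sweeps. A cycle on level $k$ has three stages.

1. Sweep level $k$ a total of $\nu_1$ times.
2. If $k>1$, call $\gamma$ cycles on level $k-1$.
3. Sweep level $k$ another $\nu_2$ times.

We assume $\nu=\nu_1+\nu_2\ge1$. A *run* consists of $m\ge1$ cycles on level $l$, started in equilibrium. Such a start is obtained from any configuration by one step along each odd hat, which takes a single pass through the levels and $O(N)$ operations.

To allow a fractional index, the number of calls may vary according to a prescribed schedule. We require, for some fixed $b$, that the first $q$ cycles of each level $k>1$ make between $\gamma q$ and $\gamma q+b$ calls in all, for every $q$. A periodic pattern with average $\gamma$ has this property when started where its running excess over the average is least. (Some such convention is necessary: with $m=1$, the pattern $1,5,1,5,\dots$ would visit each level only once.) By subtraction,

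$$\text{any }q\text{ consecutive cycles make between }\gamma q-b\text{ and }\gamma q+b\text{ calls.}\tag{4}$$

Below, $C$ denotes constants depending only on $\gamma$, $b$, and $\nu$. Let $m_k$ be the number of level-$k$ cycles in the run, and let $D_k$ be the largest number of coarsest sweeps inside one of them. If $\gamma>1$, then by (4) the quantity $q+b/(\gamma-1)$ grows by a factor of at most $\gamma$ from one level to the next coarser one. Hence

$$m\gamma^{l-k}\le m_k\le Cm\gamma^{l-k},\qquad D_k\le C\gamma^k\qquad(\gamma>1).\tag{5}$$

Measurements do not require forming $u$. On the current level one keeps the numbers $(u,e_{k,i})$ and $h\sum_j u(jh)e_{k,i}(jh)$, along with the values of $M$, $\mathcal H$, and $h\sum_j u(jh)^2$. A step changes $O(1)$ of these, because only neighboring hats overlap. Passing between levels $k$ and $k-1$ costs $O(2^k)$, because a coarse hat is a combination of three finer ones. The total work, including the start and the measurements, is therefore

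$$W\le C\sum_{k=1}^l2^km_k .\tag{6}$$

An observable $Q$ is estimated by its mean $\bar Q$ over the measured configurations $u_1,\dots,u_n$. Let $\varepsilon$ be the root-mean-square relative error of this estimate with respect to the thermodynamic limit.

**Optimality Theorem.** *The run just described satisfies the following bounds for all $l$ and $m$.*

*(i) If $M^2$ is measured after each coarsest sweep and $2<\gamma<16$, then*

$$\varepsilon\le C(m\gamma^l)^{-1/2}+4^{-l},\qquad W\le Cm\gamma^l .$$

*(ii) The same bounds hold for $S$, measured in the same way, if $2<\gamma<8$.*

*(iii) If $\mathcal H/(N-1)$ is measured after each finest sweep and $1/2<\gamma<2$, then*

$$\varepsilon\le C(mN)^{-1/2},\qquad W\le CmN .$$

*Consequently $W=O(\varepsilon^{-2})$ in case (iii), and also in cases (i) and (ii) whenever $m=O((16/\gamma)^l)$. In particular, taking $m=1$ and $l$ just large enough achieves any prescribed accuracy $\varepsilon<1$ in $O(\varepsilon^{-2})$ operations.*

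### 2.3. Drawn and Discarded Values

All configurations of the run are linear functions of the initial coefficients and the drawn values, so they are centered and jointly Gaussian. Write $\|X\|=\langle X^2\rangle^{1/2}$ for a random variable and $|c|$ for the Euclidean length of a vector. Number the steps of the run by $r=1,2,\dots$.

**Exchange Lemma.** *Every configuration of the run is in equilibrium, and the discarded values $\eta_1,\eta_2,\dots$ are independent standard normals. Hence, for every constant vector $a$,*

$$\Big\|\sum_r a_r\xi_r\Big\|=\Big\|\sum_r a_r\eta_r\Big\|=|a|,\qquad\Big\|\sum_r a_r\delta_r\Big\|\le2|a|.\tag{7}$$

*Proof.* Suppose that before step $r$ the configuration $u$ is in equilibrium and independent of $\eta_1,\dots,\eta_{r-1}$. Write $u=\eta_re+u^\perp$. Then $\eta_r$, $u^\perp$, and $\xi_r$ are standard Gaussians, independent of each other and of the earlier $\eta$'s. So the new configuration $\xi_re+u^\perp$ is in equilibrium and independent of $\eta_1,\dots,\eta_r$. This completes the induction. The last bound in (7) is the triangle inequality. ∎

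Let $X_k=(Z_k(u_1),\dots,Z_k(u_n))$ list the level-$k$ coefficients of all measured configurations. Let $\lambda_k$ be the largest eigenvalue of its covariance matrix, that is, the least number such that

$$\|c\cdot X_k\|^2\le\lambda_k|c|^2\quad\text{for all }c.\tag{8}$$

**Sampling Lemma.** *If the measurements follow the coarsest sweeps, then $\lambda_k\le9D_k$.*

*Proof.* The entries of $X_1$ are distinct drawn values, so $\lambda_1=1$. Let $k\ge2$. Every measurement occurs in stage 2 of a level-$k$ cycle. During that stage $u$ changes only by elements of $V_{k-1}$, so $Z_k$ is constant.

If $\nu_1\ge1$, this constant is the value left by the preceding level-$k$ sweep. Label the steps of that sweep by their sites. The step at the odd site $i$ sets $Z_{k,i}$ to $\xi_i$, and a later step at a neighbor $j$ adds $-\delta_j/2$. Thus

$$Z_{k,i}=\xi_i-\tfrac12\sum_{j=i\pm1,\ j\text{ after }i}\delta_j .\tag{9}$$

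If $\nu_1=0$, the following level-$k$ sweep gives in the same way $Z_{k,i}=\eta_i+\frac12\sum\delta_j$, summed over the neighbors visited before $i$.

Collect these vectors $Z_k$, one for each level-$k$ cycle, into a vector $X'$. Different cycles involve different steps. In $c\cdot X'$ the coefficient of each $\delta$ is, up to sign, half the sum of at most two entries of $c$, and each entry is used at most twice. These coefficients therefore form a vector of length at most $|c|$. By (7),

$$\|c\cdot X'\|\le|c|+2|c|=3|c| .$$

Finally, $X_k$ repeats each entry of $X'$ at most $D_k$ times. By Cauchy–Schwarz, $c\cdot X_k=c'\cdot X'$ with $|c'|^2\le D_k|c|^2$. ∎

**Variance Lemma.** *Let $Q(u)=\sum_kZ_k(u)\cdot Y_k(u)$, where each $Y_k$ is linear in $u$. For any prescribed measurement times,*

$$\|\bar Q-\langle Q\rangle\|\le\sum_{k=1}^l\left(\frac{2\lambda_k\langle|Y_k|^2\rangle}{n}\right)^{1/2}.\tag{10}$$

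*Proof.* Fix $k$, and put $X=X_k$ and $Y=(Y_k(u_1),\dots,Y_k(u_n))$. With Greek superscripts denoting entries, Wick's formula for fourth moments gives

$$\operatorname{Var}(X\cdot Y)=\sum_{\alpha,\beta}\langle X^\alpha X^\beta\rangle\langle Y^\alpha Y^\beta\rangle+\sum_{\alpha,\beta}\langle X^\alpha Y^\beta\rangle\langle X^\beta Y^\alpha\rangle .$$

The first sum is $\langle Y\cdot\operatorname{Cov}(X)Y\rangle\le\lambda_k\langle|Y|^2\rangle$. The second is at most $\sum_\beta|c_\beta|^2$, where $c_\beta=\langle XY^\beta\rangle$. By (8),

$$|c_\beta|^2=\langle(c_\beta\cdot X)Y^\beta\rangle\le\lambda_k^{1/2}\,|c_\beta|\,\|Y^\beta\| ,$$

so the second sum obeys the same bound as the first. Each $u_t$ is in equilibrium, hence $\langle|Y|^2\rangle=n\langle|Y_k|^2\rangle$. Now add the standard deviations over $k$ and divide by $n$. ∎

### 2.4. Sampling the Susceptibility

Put $y_k=w_k+2(w_{k+1}+\dots+w_l)$. Any symmetric bilinear form $B$ satisfies $B(u,u)=\sum_kB(w_k,y_k)$. Therefore (10) applies to $Q(u)=B(u,u)$, with

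$$Y_{k,i}=B(e_{k,i},y_k).\tag{11}$$

*Proof of part (i).* Take $B(u,v)=M(u)M(v)$. By (2),

$$\langle|Y_k|^2\rangle=v_k\Big(v_k+4\sum_{j>k}v_j\Big)\le\frac{7}{48}\,h_k^4 .$$

Insert this and $\lambda_k\le9D_k$ in (10), divide by the limit $1/12$, and add the discretization error:

$$\varepsilon\le20\sum_{k=1}^lh_k^2\,(D_k/n)^{1/2}+h^2 .\tag{12}$$

Here $n=\nu m_1\ge m\gamma^{l-1}$. So (5) and (6) yield

$$\varepsilon\le C(m\gamma^l)^{-1/2}\sum_k(\gamma/16)^{k/2}+4^{-l},\qquad W\le Cm\gamma^l\sum_k(2/\gamma)^k .$$

Both series converge for $2<\gamma<16$. ∎

The following three conclusions compare (12) with the estimate of ref. 1. They are not needed for the theorem.

**A. Error per level.** For a constant integer index, $n/D_k=m_k$. Level $k$ then contributes $20\,h_k^2m_k^{-1/2}$ to (12). Equation (20) of ref. 1 has $h_k^3$ in place of $h_k^2$.

**B. Sharpness.** The exponent 2 cannot be raised. Let $k<l$ and $M_t=M(u_t)$. The variable $F=M(w_{k+1})$ is constant during a level-$k$ cycle, and $\langle M_tF\rangle=\langle F^2\rangle=v$ for each measurement in that cycle, where $v=h_k^2/16$. If the cycle contains $D$ measurements, two applications of Cauchy–Schwarz give, with sums over that cycle,

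$$\Big\|\sum_tM_t\Big\|^2\ge D^2v,\qquad\sum_{s,t}\langle M_sM_t\rangle^2\ge D^2v^2 .$$

For all pairs of times, $\operatorname{Cov}(M_s^2,M_t^2)=2\langle M_sM_t\rangle^2\ge0$. Also, the sum of $D^2$ over the $m_k$ cycles is at least $n^2/m_k$. Hence

$$\operatorname{Var}\overline{M^2}\ge 2v^2/m_k .\tag{13}$$

The relative sampling error alone is thus at least $h_k^2m_k^{-1/2}$.

**C. Discretization order.** Keep linear interpolation, but allow any quadratic fine-grid Hamiltonian whose norm is equivalent to ours uniformly in $h$. Let the magnetization be represented in its inner product by $g_h$. Assume that $g_h$ converges in energy to $g(x)=x(1-x)/2$, which represents $\int u\,dx$ in the continuum.

The proof of (13) still applies to an equilibrium run, with $F$ taken as the inner product of $u$ with the part of $g_h$ orthogonal to $V_k$. Now $v$ is the squared distance from $g_h$ to $V_k$. The squared distance from $g$ to $V_k$ is $h_k^2/12$, so $v\ge ch_k^2$ for all sufficiently small $h$, with $c>0$ independent of $k$. By (5), (13), and $W\ge n$,

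$$\liminf_{l\to\infty}W\varepsilon^2\ge c'(\gamma/16)^k\quad\text{for every }k,$$

with $c'>0$ independent of $k$. Thus $W\varepsilon^2\to\infty$ for every $\gamma>16$, whatever the order of such a discretization.

### 2.5. Sampling the σ-Susceptibility

*Proof of part (ii).* The quantity $S(u)$ is the variance of $u$ over $N$ gridpoints, so its bilinear form $B$ is positive semidefinite. The odd hats of one level do not overlap. For $w=\sum_{i\text{ odd}}c_ie_{k,i}$ we therefore have

$$S(w)\le h\sum_jw(jh)^2\le|c|^2\,(\max e_{k,1})\,M(e_{k,1})=|c|^2h_k^2/2 .$$

By (11), $c\cdot Y_k=B(w,y_k)$, so Cauchy–Schwarz gives $|Y_k|^2\le\frac12h_k^2S(y_k)$. Since the coefficients of $u$ are independent,

$$\langle S(y_k)\rangle\le4\sum_{j\ge k}2^{j-1}h_j^2/2\le2h_k .$$

Hence $\langle|Y_k|^2\rangle\le h_k^3$. The proof of part (i) now applies with $\sum_k(\gamma/8)^{k/2}$ in place of $\sum_k(\gamma/16)^{k/2}$. ∎

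### 2.6. Average Energy per Degree of Freedom

The energy is measured on the finest level, so finer sweeps may change $Z_k$ before it is seen. Their effect adds further terms to (9).

*Proof of part (iii).* Fix $\theta$ with $\max(\gamma,1/\gamma)<\theta<2$. From $m_{k-1}\le\gamma m_k+b$ we get $m_k\le Cm\theta^{l-k}$, and (6) gives $W\le CmN$.

Set $q_0=1$ and $q_{d+1}=\lceil(q_d+b)/\gamma\rceil$, so that $q_d\le C\theta^d$. By (4), any $q_{j-k}$ consecutive cycles of level $j>k$ contain a cycle of level $k$. A stretch of the run with no level-$k$ sweep thus contains at most $C\theta^{j-k}$ sweeps of level $j$.

Fix $k$. The *window* $I_t$ of measurement $t$ consists of the sweeps from the latest level-$k$ sweep, inclusive, up to that measurement. If there has been no level-$k$ sweep, it begins at the start of the run. A window contains at most $C\theta^{j-k}$ sweeps of each level $j\ge k$. Windows with different beginnings are disjoint, and at most $D=C\theta^{l-k}$ measurements share a beginning.

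As in (9),

$$Z_k(u_t)=\xi(t)+\sum_{s\in I_t}A_s\delta^{s}.\tag{14}$$

Here $\xi(t)$ lists the latest values drawn for the odd hats of level $k$, or their initial values, and $\delta^s$ lists the increments of sweep $s$. If that sweep is on level $j$, the entries of $A_s$ are $(e_{k,i},e_{j,i'})$. When $j=k$, only the entries with $i'$ visited after $i$ are retained.

For $j<k$ we have $A_s=0$. For $j\ge k$, formula (1) shows that $(e_{k,i},e_{j,i'})$ vanishes unless $i'h_j$ is the peak or an endpoint of $e_{k,i}$. In these cases it equals $2^{(k-j)/2}$ times $1$ or $-1/2$, respectively. All absolute row and column sums of $A_s$ are therefore at most $2\cdot2^{(k-j)/2}$, and so is its operator norm $|A_s|$. It follows that

$$\sum_{s\in I_t}|A_s|^2\le C\sum_{j\ge k}(\theta/2)^{j-k}\le C .$$

Substitute (14) into $c\cdot X_k=\sum_tc_t\cdot Z_k(u_t)$. Each initial or drawn value occurs in at most $D$ of the vectors $\xi(t)$, so these terms have total norm at most $D^{1/2}|c|$. The coefficient of $\delta^s$ is $a_s=\sum_{t:\,s\in I_t}A_s^{\mathsf T}c_t$, and

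$$\sum_s|a_s|^2\le D\sum_t|c_t|^2\sum_{s\in I_t}|A_s|^2\le CD|c|^2 .$$

By (7), $\lambda_k\le C\theta^{l-k}$. Since $\mathcal H=\sum_kZ_k\cdot Z_k$, we may use (10) with $Y_k=Z_k$:

$$\|\bar{\mathcal H}-(N-1)\|\le C\sum_k(\theta^{l-k}2^k/n)^{1/2}\le C(N/n)^{1/2}.$$

Dividing by $N-1$ and using $n=\nu m$ gives $\varepsilon\le C(mN)^{-1/2}$. ∎

## 3. DETAILED BALANCE IN STOCHASTIC COARSENING

For non-Gaussian models, ref. 1 uses the following extension of a theorem of Kandel and Domany (ref. 13). We include it for completeness and claim no novelty. The proof is the calculation of ref. 1 with denominators cleared, and it is also an instance of the auxiliary-variable argument of Edwards and Sokal (ref. 14). The temperature is absorbed into the Hamiltonians.

**Detailed Balance Theorem.** *For each $i$, let the transition kernel $K_i$ satisfy detailed balance for $e^{-\mathcal H_i}$ and preserve a list of functionals $F_i(u)$. At configuration $u$, choose $K_i$ with probability*

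$$P_i(u)=f_i(F_i(u))\,e^{\mathcal H(u)-\mathcal H_i(u)},$$

*where $f_i\ge0$ and $\sum_iP_i(u)=1$. Then the resulting kernel $K=\sum_iP_iK_i$ satisfies detailed balance for $e^{-\mathcal H}$.*

*Proof.* We have

$$e^{-\mathcal H(u)}K(u,u')=\sum_if_i(F_i(u))\,\big[e^{-\mathcal H_i(u)}K_i(u,u')\big].$$

Each bracket is symmetric in $u$ and $u'$, and it vanishes unless $F_i(u)=F_i(u')$. Each term is therefore symmetric. For continuous variables, read both sides as measures on pairs $(u,u')$. ∎

## 4. SUMMARY

In the one-dimensional Gaussian model, the optimal calculation of the susceptibility follows from three facts.

1. A level-$k$ cycle costs $O(2^k)$ operations of its own and serves $O(\gamma^k)$ measurements.
2. The coefficients supplied by successive level-$k$ cycles have covariance at most nine times that of independent samples, whatever the order of the sweeps.
3. The terms of $M^2$ whose coarser factor belongs to level $k$ have variance $O(16^{-k})$.

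The work per measurement is therefore controlled by $\sum_k(2/\gamma)^k$, and the sampling error by $n^{-1/2}\sum_k(\gamma/16)^{k/2}$. Both series converge precisely when $2<\gamma<16$.

## REFERENCES

1. A. Brandt, M. Galun, and D. Ron, Optimal multigrid algorithms for calculating thermodynamic limits, *J. Stat. Phys.* **74**:313 (1994).
2. J. Goodman and A. D. Sokal, Multigrid Monte Carlo method. Conceptual foundations, *Phys. Rev. D* **40**:2035 (1989).
3. Y. Kazashi, E. H. Müller, and R. Scheichl, Multigrid Monte Carlo revisited: Theory and Bayesian inference, arXiv:2407.12149.
4. A. Brandt and M. Galun, Optimal multigrid algorithms for the massive Gaussian model and path integrals, *J. Stat. Phys.* **82**:1503 (1996).
5. A. Brandt and M. Galun, Optimal multigrid algorithms for variable-coupling isotropic Gaussian models, *J. Stat. Phys.* **88**:637 (1997).
6. M. B. Giles, Multilevel Monte Carlo path simulation, *Oper. Res.* **56**:607 (2008).
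7. K. Jansen, E. H. Müller, and R. Scheichl, Multilevel Monte Carlo for quantum mechanics on a lattice, arXiv:2008.03090.
8. N. Kahalé, Randomized dimension reduction for Monte Carlo simulations, arXiv:1708.07466.
9. Z. Ciesielski, Hölder conditions for realizations of Gaussian processes, *Trans. Amer. Math. Soc.* **99**:403 (1961).
10. C. Predescu, The fast sampling algorithm for Lie–Trotter products, arXiv:cond-mat/0411048.
11. T. J. Lyons and W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, *Astérisque* **157–158**:249 (1988).
12. A. Brandt, Multigrid methods in lattice field computations, arXiv:hep-lat/9204014 (general background).
13. D. Kandel and E. Domany, General cluster Monte Carlo dynamics, *Phys. Rev. B* **43**:8539 (1991).
14. R. G. Edwards and A. D. Sokal, Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm, *Phys. Rev. D* **38**:2009 (1988).
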